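# An inertial hybrid projection method for possibly inconsistent split feasibility problems in uniformly convex and smooth Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shehu, Vuong and Cholamjiak proved strong convergence of a self-adaptive inertial method for the split feasibility problem $x\in C$, $Ax\in Q$, assuming that a solution exists. We give a method that needs neither this assumption nor the norm of $A$. The domain of $A$ is uniformly convex and smooth, and its range space is any Banach space. The method uses values and subgradients of the residual $d(x)=\operatorname{dist}(Ax,Q)$ and exact projections onto intersections of $C$ with two half-spaces. It always produces a sequence whose residuals tend to $\gamma=\inf_C d$. If this infimum is attained, the main iterates converge strongly to the Bregman projection of the initial point onto the set of minimizers. Otherwise their norms tend to infinity. If the infimum is attained, the domain is $p$-uniformly convex and the range space is $s$-uniformly smooth, then a geometric choice of inner loop lengths gives strongly convergent averages with $d^s-\gamma^s=o(T^{-(s-1+s/p)})$ after $T$ evaluations. Over this class of spaces, the exponent is worst-case optimal among deterministic methods using the same evaluations.

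**Mathematics Subject Classification.** 47J25, 65K05, 90C25, 90C60.

**Keywords.** Split feasibility problem, inconsistent problem, strong convergence, inertial technique, rate of convergence, Banach space.

## 1. Introduction

Let $A:E_1\to E_2$ be a bounded linear operator between real Banach spaces, and let $C\subset E_1$ and $Q\subset E_2$ be nonempty closed convex sets. The split feasibility problem (SFP) of Censor and Elfving [8] asks for a point of

$$\Omega:=\{x\in C: Ax\in Q\}.$$

When $Q$ is built from measured data, $\Omega$ may well be empty. We therefore consider

$$d(x):=\operatorname{dist}(Ax,Q),\qquad \gamma:=\inf_{x\in C}d(x),\qquad S:=\{x\in C:d(x)=\gamma\}.$$

The problem is *consistent* if $\Omega\ne\emptyset$. In that case $\gamma=0$ and $S=\Omega$.

In Euclidean spaces, Byrne's CQ algorithm [6],

$$x_{n+1}=P_C\big(x_n-\mu A^*(I-P_Q)Ax_n\big),\qquad 0<\mu<2/\|A\|^2,$$

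converges to a point of $S$ whenever $S\neq\emptyset$. López et al. [15] replaced $\mu$ by a self-adaptive step. Their rule avoids $\|A\|$, but it uses the fact that $\gamma=0$.

The SFP in Banach spaces was studied by Schöpfer et al. [18], and Wang [22] obtained strong convergence there by hybrid projections. Shehu, Vuong and Cholamjiak [19] added inertia and a self-adaptive step. With $f=d^p/p$ and the notation of Sect. 2, their scheme reads

$$\begin{cases}
w_n=J^{-1}[Jx_n+\alpha_n(Jx_n-Jx_{n-1})],\\
y_n=\Pi_CJ^{-1}\Big[Jw_n-\rho_n\dfrac{f(w_n)^{p-1}}{\|\nabla f(w_n)\|^p}\nabla f(w_n)\Big],\\
C_n=\{u:\Delta(y_n,u)\le\Delta(w_n,u)\},\\
x_{n+1}=\Pi_{C_n\cap W(x_0,x_n)}(x_0).
\end{cases}\tag{1}$$

Here $P_Q$ and the duality mapping of $E_2$ are taken to be well defined and single-valued.

**Theorem 1.1** ([19, Theorem 3.6]). *Suppose that $E_1$ is $p$-uniformly convex and uniformly smooth and that $\Omega\neq\emptyset$. Let $\{\alpha_n\}$ be bounded, and let $\rho_n>0$ satisfy $\liminf\rho_n(p-c_q\rho_n^{q-1}/q)>0$, where $1/p+1/q=1$ and $c_q$ is the smoothness constant of $E_1^*$. Then the sequence (1) converges strongly to $\Pi_\Omega(x_0)$.*

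This theorem gives no rate, and (1) can break down when $\Omega=\emptyset$ (Example 5.1). Later inertial projection methods in Banach spaces, such as [25], also address consistent problems. Inconsistent feasibility problems have recently been treated in $\mathbb R^n$ [24] and, with strong convergence for affine subspaces, in [7].

One can also regard the problem as minimization of $d$ with an unknown optimal value. In Hilbert spaces, strongly convergent methods for nonsmooth minimization appear in [4, 21], and Tikhonov regularization has been combined with acceleration for smooth objectives [1]. Accelerated level methods need no smoothness constants when the domain is bounded [14] or the optimal value is known [10]. The closest result on rates is that of Jiang, Tang and Zhang [13]. Their parameter-free level method has optimal complexity without either restriction. They use the Euclidean norm, assume that a minimizer exists, and state their complexity bounds for the objective gap.

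Our aim is to remove consistency from Theorem 1.1 and to obtain the optimal residual rate in Banach spaces with the same strongly convergent method. We prove the following for a new algorithm, which projects onto $C$ cut by two half-spaces.

- Let $E_1$ be uniformly convex and smooth, and let $E_2$ be arbitrary. The best residuals found decrease to $\gamma$. The iterates converge strongly to $\Pi_S(x_0)$ if $S\ne\emptyset$, and their norms tend to infinity otherwise (Theorem 3.7).
- Let $E_1$ also be $p$-uniformly convex, let $E_2$ be $s$-uniformly smooth, and put $\kappa=s-1+s/p$. With suitable geometric loop lengths, there is a residual bound against every point of $C$, even if $S=\emptyset$. If $S\ne\emptyset$, the strongly convergent averages satisfy $d^s-\gamma^s=o(T^{-\kappa})$ after $T$ evaluations (Theorem 3.8).
- For each $p$, $s$ and $\gamma\ge0$, there are such spaces in which no deterministic method using the same evaluations has a better worst-case exponent (Proposition 5.2).

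To our knowledge, strong convergence to $\Pi_S(x_0)$ at this residual rate has not been obtained before for inconsistent problems in Banach spaces.

The building blocks have earlier sources. Hybrid projections are due to Haugazeau [12], and the alternative between convergence and divergence is modelled on [3, 20]. Level cuts with one aggregated half-space appear in [5], and their combination with Nesterov's inertia [17] is due to Lan [14]. Reusing cuts when a target decrease is doubled, through the monotonicity of distance per unit of decrease, is an idea found in [13, Lemma 2.2 and Algorithm 2]. Our descent procedure is a Banach space variant of it with a fixed budget. The exponent $\kappa$ is the classical one for Hölder smooth minimization [11, 16].

What we add is a coupling of the two mechanisms. Descent supplies admissible levels to the hybrid step. The hybrid step returns a point that is no farther from $x_0$, in Bregman distance, than any point of $C$ below the current level. Descent restarts from that point, so it needs no Fejér monotonicity and no minimizer.

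Section 2 collects the tools and Sect. 3 proves the convergence theorems. Section 4 gives applications, and Sect. 5 contains examples and lower bounds.

## 2. Preliminaries and lemmas

Throughout, $E_1$ is uniformly convex and smooth, $p\ge2$ is fixed, and $L:=\|A\|$. The duality mapping $J$ is the Gâteaux derivative of $\|\cdot\|^p/p$ on $E_1$. The Bregman distance is

$$\Delta(x,y):=\tfrac1p\|y\|^p-\tfrac1p\|x\|^p-\langle Jx,y-x\rangle .$$

The function $\Delta(x,\cdot)$ is nonnegative, convex, continuous, coercive and bounded on bounded sets. Also, $\Delta(tx,ty)=t^p\Delta(x,y)$ for $t>0$. For $a,h\in E_1$, set

$$W(a,h):=\{u:\langle Ja-Jh,u-h\rangle\le0\}=\{u:\Delta(a,h)+\Delta(h,u)\le\Delta(a,u)\}.\tag{2}$$

The two descriptions agree by expanding $\Delta$. Note that $W(a,a)=E_1$.

For a nonempty closed convex set $M$, the Bregman projection $\Pi_M(a)$ is the unique minimizer of $\Delta(a,\cdot)$ on $M$. Its optimality condition is (see [2, 18])

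$$M\subset W(a,\Pi_M(a)).\tag{3}$$

A space is *$p$-uniformly convex* if its modulus of convexity is at least a positive multiple of $\varepsilon^p$. It is *$s$-uniformly smooth*, $1<s\le2$, if its modulus of smoothness is at most a multiple of $t^s$.

**Lemma 2.1** (Xu [23]).

(i) *For all $r,\varepsilon>0$ there is $\eta>0$ such that $\Delta(x,y)\ge\eta$ whenever $\|x\|,\|y\|\le r$ and $\|x-y\|\ge\varepsilon$.*

(ii) *If $E_1$ is $p$-uniformly convex, there is $\tau>0$ such that $\Delta(x,y)\ge\tau\|x-y\|^p$ for all $x,y$.*

(iii) *Let $1<s\le2$. A smooth Banach space is $s$-uniformly smooth if and only if there is $c_s>0$ such that*
$$\|b+h\|^s\le\|b\|^s+s\langle J_sb,h\rangle+c_s\|h\|^s$$
*for all $b,h$, where $J_s$ is the derivative of $\|\cdot\|^s/s$.*

We call every Banach space *$1$-uniformly smooth* and put $c_1=2$. From now on, $s\in[1,2]$ is any number for which $E_2$ is $s$-uniformly smooth, and $c_s$ is the constant of $E_2$. The choice $s=1$ is always available.

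The function $d$ is convex and $L$-Lipschitz. An *evaluation* at $w\in E_1$ returns $d(w)$ and some subgradient $g\in\partial d(w)$. It thus provides the affine minorant

$$a_w(x):=d(w)+\langle g,x-w\rangle\le d(x).$$

If $d(w)=0$, one may take $g=0$. If $d(w)>0$ and $E_2$ is reflexive, strictly convex and smooth, then $g=A^*J_2(I-P_Q)Aw/d(w)$, where $J_2$ is the normalized duality mapping of $E_2$. In that case an evaluation costs the same as a gradient in (1).

**Lemma 2.2.** *Let $u\in W(a,h_0)$. For $i=1,\dots,m$, let $M_i$ be a closed convex set containing $u$, possibly depending on the earlier points, and put $h_i=\Pi_{M_i\cap W(a,h_{i-1})}(a)$. Then each $h_i$ is well defined, $u\in W(a,h_i)$, and*

$$\Delta(h_{i-1},h_i)\le\Delta(a,h_i)-\Delta(a,h_{i-1}),\qquad \Delta(h_i,u)\le\Delta(a,u)-\Delta(a,h_i).$$

*Proof.* If $u\in W(a,h_{i-1})$, then $M_i\cap W(a,h_{i-1})$ contains $u$. So $h_i$ exists, and $u\in W(a,h_i)$ by (3). The inequalities follow from (2), since $h_i\in W(a,h_{i-1})$ and $u\in W(a,h_i)$. $\square$

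**Lemma 2.3.** *Suppose that $\sum_{i=1}^m\Delta(h_{i-1},h_i)\le D$.*

(i) *If $\|h_i\|\le r$ for all $i$, then $\frac1m\sum_{i=1}^m\|h_i-h_{i-1}\|\le\omega_{r,D}(m)$, where $\omega_{r,D}$ does not depend on the points and $\omega_{r,D}(m)\to0$ as $m\to\infty$.*

(ii) *If $E_1$ is $p$-uniformly convex, then $\sum_{i=1}^m\|h_i-h_{i-1}\|^s\le m^{1-s/p}(D/\tau)^{s/p}$.*

*Proof.* Given $\varepsilon>0$, take $\eta$ from Lemma 2.1(i). At most $D/\eta$ steps have length at least $\varepsilon$, so the mean length is at most $\varepsilon+2rD/(\eta m)$. Taking the infimum over $\varepsilon$ proves (i). Part (ii) follows from Lemma 2.1(ii) and Hölder's inequality. $\square$

**Lemma 2.4.** *For all $w,x\in E_1$,*
$$d(x)^s\le\max\{a_w(x),0\}^s+c_sL^s\|x-w\|^s.$$

*Proof.* For $s=1$, use $d(x)\le d(w)+L\|x-w\|$ and $\|g\|\le L$.

Let $s>1$. Then $E_2$ is reflexive, so some $q\in Q$ is nearest to $Aw$. Put $b=Aw-q$. The function $x\mapsto\|Ax-q\|$ majorizes $d$ and agrees with it at $w$, so $g$ is one of its subgradients at $w$. If $b\ne0$, this function is differentiable at $w$, and hence $A^*J_sb=d(w)^{s-1}g$. The same identity is trivial if $b=0$. By Lemma 2.1(iii),

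$$d(x)^s\le\|b+A(x-w)\|^s\le d(w)^s+s\,d(w)^{s-1}\langle g,x-w\rangle+c_sL^s\|x-w\|^s.$$

The first two terms on the right add up to at most $\max\{a_w(x),0\}^s$, by convexity of $t\mapsto\max\{t,0\}^s$. $\square$

The next lemma adapts the estimate for accelerated level methods in [14]. The cuts are made with $d$ and the conclusion concerns $d^s$, so the algorithm will not need to know $s$. We write

$$\theta_i:=\frac2{i+1},\qquad i\ge1.$$

**Lemma 2.5.** *Let $\lambda\ge0$ and $z_0,h_0,\dots,h_m\in E_1$. Suppose that for $i=1,\dots,m$,*

$$w_i=(1-\theta_i)z_{i-1}+\theta_ih_{i-1},\qquad a_{w_i}(h_i)\le\lambda,\qquad z_i=(1-\theta_i)z_{i-1}+\theta_ih_i.$$

*Then $z_m$ is a convex combination of $h_1,\dots,h_m$, and*

$$d(z_m)^s-\lambda^s\le c_s\Big(\frac{2L}m\Big)^s\sum_{i=1}^m\|h_i-h_{i-1}\|^s.$$

*Proof.* The first claim holds because $\theta_1=1$. We have $a_{w_i}(z_i)\le(1-\theta_i)d(z_{i-1})+\theta_i\lambda$ and $z_i-w_i=\theta_i(h_i-h_{i-1})$. Put $G_i=d(z_i)^s-\lambda^s$. Lemma 2.4 and convexity give

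$$G_i\le(1-\theta_i)G_{i-1}+c_sL^s\theta_i^s\|h_i-h_{i-1}\|^s.$$

Multiplying by $i(i+1)$ and summing yields

$$m(m+1)G_m\le c_s(2L)^s\sum_{i=1}^m i(i+1)^{1-s}\|h_i-h_{i-1}\|^s.$$

Since $s\le2$, the weights $i(i+1)^{1-s}$ increase with $i$. Bound them by the last one and divide by $m(m+1)$. $\square$

## 3. Main results

We begin with a procedure that tries to lower the residual of a given point by an amount $\delta$. It doubles $\delta$ whenever half of that decrease is achieved.

*Algorithm 3.1.* Descent procedure: The input is a point $x\in C$ and an integer $N\ge2$. Put $B=d(x)$, and return $x$ if $B=0$. Otherwise set $\delta=2^{1-N}B$, $v_0=0$, $z=x$ and $i=1$. For $t=1,\dots,2N$, compute

$$\begin{cases}
w=(1-\theta_i)z+\theta_i(x+\delta v_{t-1}),\\
M_t=\{v:\ x+\delta v\in C,\ a_w(x+\delta v)\le B-\delta\},\\
v_t=\Pi_{M_t\cap W(0,v_{t-1})}(0),\\
z\leftarrow(1-\theta_i)z+\theta_i(x+\delta v_t).
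\end{cases}$$

If $M_t\cap W(0,v_{t-1})$ is empty, leave the loop at once. If the new $z$ satisfies $d(z)\le B-\delta/2$, call the step *successful*, double $\delta$ and reset $i$ to $1$. Otherwise increase $i$ by $1$. At the end, return a point $x^+$ of least residual among $x$ and all the points $z$.

Every $z$ lies in $C$, so $x^+\in C$ and $d(x^+)\le d(x)$.

*Algorithm 3.2.* Inertial hybrid algorithm: Choose integers $N_n\ge2$ with $N_n\to\infty$ and a point $x_0\in C$. Put $y_0=z_0=x_0$. For $n\ge1$, perform the following steps.

*Step 1.* Apply Algorithm 3.1 to $(z_{n-1},N_n)$. Let $y_n$ be a point of least residual among its output and $y_{n-1}$. Put $\lambda_n=d(y_n)$.

*Step 2.* Put $x_{n,0}=z_{n,0}=x_{n-1}$. For $i=1,\dots,N_n$, compute

$$\begin{cases}
w_{n,i}=(1-\theta_i)z_{n,i-1}+\theta_ix_{n,i-1},\\
C_{n,i}=\{u\in C:a_{w_{n,i}}(u)\le\lambda_n\},\\
x_{n,i}=\Pi_{C_{n,i}\cap W(x_0,x_{n,i-1})}(x_0),\\
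z_{n,i}=(1-\theta_i)z_{n,i-1}+\theta_ix_{n,i}.
\end{cases}$$

Set $x_n=x_{n,N_n}$ and $z_n=z_{n,N_n}$.

*Remark 3.3.* (i) Step 2 is inertial, since $w_{n,i+1}=z_{n,i}+\frac{i-1}{i+2}(z_{n,i}-z_{n,i-1})$.

(ii) Iteration $n$ uses at most $5N_n+1$ evaluations and stores a fixed number of vectors. It does not use $\|A\|$, $\gamma$, $s$, $c_s$ or $\tau$.

(iii) Up to a translation and a dilation, each subproblem is a projection onto $C$ cut by two affine inequalities. We assume that these subproblems are solved exactly, including the emptiness test in Algorithm 3.1. They require no further access to $A$ or $Q$. They can be more expensive than the projections in (1), where $C$ and the half-spaces are treated separately. Example 4.2 gives a variant that also separates them.

**Lemma 3.4.** *In Algorithm 3.1, let $u\in C$ satisfy $e:=B-d(u)>0$. Then at least one of the following holds:*

(a) $e<2^{1-N}B$;

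(b) $d(x^+)\le B-e/4$;

(c) *there are points $h_0,\dots,h_{2N}$ of norm at most $\|u-x\|$ such that*

$$\sum_{t=1}^{2N}\Delta(h_{t-1},h_t)\le\frac{\|u-x\|^p}p,\qquad B^s-d(u)^s\le c_s\Big(\frac{8L}N\Big)^s\sum_{t=1}^{2N}\|h_t-h_{t-1}\|^s.$$

*Proof.* Assume that (a) and (b) fail. Then $\delta\le e$ initially. A successful step with $\delta\ge e/2$ would give (b). Hence $\delta\le e\le B$ throughout the run.

Put $v^*=(u-x)/e$. For every value of $\delta$ that occurs, the point $x+\delta v^*$ lies on the segment $[x,u]$, and convexity gives $d(x+\delta v^*)\le B-\delta$. Thus the single vector $v^*$ belongs to every $M_t$. By Lemma 2.2 with $a=0$, all $2N$ steps are performed, and

$$\|v_t\|\le\|v^*\|,\qquad \sum_{t=1}^{2N}\Delta(v_{t-1},v_t)\le\frac{\|v^*\|^p}p.$$

The points $h_t=ev_t$ therefore satisfy the norm bound and the first inequality in (c).

Call the steps that use the value $\delta_j=2^{j-N}B$ *phase $j$*. Since $\delta_j\le e\le B$, there are at most $N$ phases, and $\sum_j\delta_j\le2e$. Only the last step of a phase can be successful. Let $m_j$ be the number of unsuccessful steps in phase $j$, and let $\sigma_j$ be the sum of $\|v_t-v_{t-1}\|^s$ over those steps. Then $\sum_jm_j\ge N$.

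Suppose that $m_j\ge1$. Apply Lemma 2.5 to the first $m_j$ steps of phase $j$, with the points $x+\delta_jv_t$ and the level $B-\delta_j\ge0$. The last of these steps leaves $d(z)>B-\delta_j/2$, so

$$2^{-s}\delta_jB^{s-1}\le(B-\delta_j/2)^s-(B-\delta_j)^s\le c_s\Big(\frac{2L\delta_j}{m_j}\Big)^s\sigma_j.$$

The left inequality uses $a^s-b^s\ge a^{s-1}(a-b)$ for $a\ge b\ge0$, together with $B-\delta_j/2\ge B/2$. It follows that

$$m_j\le4Lc_s^{1/s}(\delta_j/B)^{1-1/s}\sigma_j^{1/s},$$

which also holds when $m_j=0$. Summing over $j$ and applying Hölder's inequality, we find

$$N^s\le c_s(4L)^s\Big(\frac{2e}B\Big)^{s-1}\sum_{t=1}^{2N}\|v_t-v_{t-1}\|^s.$$

Multiply this by $2eB^{s-1}/N^s$. The second inequality in (c) follows, because

$$B^s-d(u)^s\le sB^{s-1}e\le2eB^{s-1}.\tag{4}$$

$\square$

For Algorithm 3.2, put $\lambda_0=d(x_0)$ and

$$\Lambda_n:=\{u\in C:d(u)\le\lambda_n\},\qquad D_n:=\Delta(x_0,x_n).$$

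Step 1 ensures that

$$\gamma\le\lambda_n\le\min\{\lambda_{n-1},d(z_{n-1})\}.\tag{5}$$

**Lemma 3.5.** *Algorithm 3.2 is well defined, and $x_n,y_n,z_n\in C$. For $n\ge1$ and $0\le i\le N_n$, the following hold.*

(i) $D_{n-1}\le\Delta(x_0,x_{n,i})\le D_n$, $\ \Delta(x_0,z_n)\le D_n$, *and* $\sum_{j=1}^{N_n}\Delta(x_{n,j-1},x_{n,j})\le D_n-D_{n-1}$.

(ii) *If $u\in\Lambda_n$, then $D_n\le\Delta(x_0,u)$ and $\Delta(x_{n,i},u)\le\Delta(x_0,u)-D_{n-1}$.*

(iii) $d(z_n)^s\le\lambda_n^s+c_s(2L/N_n)^s\sum_{j=1}^{N_n}\|x_{n,j}-x_{n,j-1}\|^s$.

(iv) *If $\{D_n\}$ is bounded, then the points $x_{n,i}$ and $z_n$ lie in a bounded set, and $\lim d(z_n)=\lim\lambda_n$.*

*Proof.* We show by induction that $\Lambda_n\subset W(x_0,x_n)$. This is clear for $n=0$. Suppose that it holds for $n-1$. The set $\Lambda_n$ contains $y_n$, and $\Lambda_n\subset\Lambda_{n-1}\subset W(x_0,x_{n-1})$. Since $a_w\le d$, it is also contained in every $C_{n,i}$. Lemma 2.2, applied to each $u\in\Lambda_n$, shows that Step 2 is well defined and completes the induction.

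Lemma 2.2 also gives (i) and (ii), apart from the bound for $z_n$. That bound and the inclusion $z_n\in C$ hold because $z_n$ is a convex combination of $x_{n,1},\dots,x_{n,N_n}$. Part (iii) is Lemma 2.5.

For (iv), boundedness follows from (i) and coercivity. Part (iii) with $s=1$, Lemma 2.3(i) and $N_n\to\infty$ give $d(z_n)\le\lambda_n+o(1)$. On the other hand, $d(z_n)\ge\lambda_{n+1}$ by (5). $\square$

**Lemma 3.6.** *The levels $\lambda_n$ decrease to $\gamma$.*

*Proof.* Suppose that $\lambda:=\lim\lambda_n>\gamma$, and choose $u\in C$ with $d(u)<\lambda$. Then $u\in\Lambda_n$ for all $n$. By Lemma 3.5(ii) and (iv), the sequence $\{z_n\}$ is bounded and $B_n:=d(z_{n-1})\to\lambda$. Hence

$$e_n:=B_n-d(u)\to\lambda-d(u)>0.$$

Apply Lemma 3.4 with $s=1$ to Step 1 of iteration $n$. Since $N_n\to\infty$, alternative (a) fails for large $n$. Alternative (c) would give $e_n\le32L\,\omega_{r,r^p/p}(2N_n)$ with $r=\sup_n\|u-z_n\|$, so it also fails for large $n$. Thus $\lambda_n\le B_n-e_n/4$ for all large $n$. In the limit, $\lambda\le\lambda-(\lambda-d(u))/4$, a contradiction. $\square$

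**Theorem 3.7.** *Let $E_1$ be uniformly convex and smooth, and let $E_2$ be any Banach space. The sequences generated by Algorithm 3.2 have the following properties.*

(i) *$d(y_n)$ decreases to $\gamma$.*

(ii) *If $S\ne\emptyset$, then $\{x_n\}$ and $\{z_n\}$ converge strongly to $\Pi_S(x_0)$.*

(iii) *If $S=\emptyset$, then $\|x_n\|\to\infty$.*

*Proof.* Part (i) is Lemma 3.6. The sequence $\{D_n\}$ is nondecreasing. Let $D_\infty\in[0,\infty]$ be its limit.

Suppose that $D_\infty<\infty$. By Lemmas 3.5(iv) and 3.6, $\{z_n\}$ is bounded and $d(z_n)\to\gamma$. Since $E_1$ is reflexive, $\{z_n\}$ has a weak cluster point $\bar z\in C$. Both $d$ and $\Delta(x_0,\cdot)$ are weakly lower semicontinuous, so Lemma 3.5(i) gives

$$\bar z\in S,\qquad \Delta(x_0,\bar z)\le D_\infty.\tag{6}$$

Consequently, $S=\emptyset$ forces $D_n\to\infty$. As $\Delta(x_0,\cdot)$ is bounded on bounded sets, this proves (iii).

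Now let $S\neq\emptyset$. This set is closed and convex, and $x^*=\Pi_S(x_0)$ belongs to every $\Lambda_n$. Lemma 3.5(ii) gives $D_\infty\le\Delta(x_0,x^*)$. By (6) and the minimality of $x^*$, equality holds. Using Lemma 3.5(ii) again,

$$\max_i\Delta(x_{n,i},x^*)\le D_\infty-D_{n-1}\to0.$$

Lemma 2.1(i) yields $\max_i\|x_{n,i}-x^*\|\to0$. Both $x_n$ and $z_n$ lie in the convex hull of the points $x_{n,i}$, which proves (ii). $\square$

**Theorem 3.8.** *Let $E_1$ be $p$-uniformly convex and smooth, and let $E_2$ be $s$-uniformly smooth, where $1\le s\le2\le p$. Fix $\nu>2$ and put*

$$\kappa=s-1+\frac sp,\qquad \beta=\Big(\frac54\Big)^{1/\nu},\qquad N_n=\lceil2\beta^n\rceil .$$

*Let $T_n$ be the total number of evaluations in the first $n$ iterations of Algorithm 3.2. There is a constant $K$, depending only on $p,s,\tau,c_s,\nu$, with the following properties.*

(i) *For every $n\ge1$ and every $u\in C$,*

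$$d(y_n)^s-d(u)^s\le K\left(\frac{\|A\|^s\Delta(x_0,u)^{s/p}}{T_n^{\kappa}}+\frac{d(u)^s}{T_n^{\nu}}\right).\tag{7}$$

(ii) *If $S\ne\emptyset$, then for $u\in S$ the bound (7) also holds with $z_n$ in place of $y_n$. Moreover,*

$$z_n\to\Pi_S(x_0)\qquad\text{and}\qquad d(z_n)^s-\gamma^s=o(T_n^{-\kappa}).$$

*Proof.* Below, $K_1,K_2,\dots$ depend only on $p,s,\tau,c_s,\nu$. Fix $n$ and $u\in C$. If $d(u)>\lambda_n$, then (7) is trivial. We may therefore assume that $u\in\Lambda_k$ for all $k\le n$. This is automatic when $u\in S$.

Put $R=r_0=(\Delta(x_0,u)/\tau)^{1/p}$ and

$$r_k=\max\Big\{\|z_{k-1}-u\|,\Big(\frac{D_k-D_{k-1}}\tau\Big)^{1/p}\Big\},\qquad 1\le k\le n.$$

By Lemmas 3.5(ii) and 2.1(ii), $x_0$ and all $x_{k,i}$ with $k\le n$ lie within distance $R$ of $u$. So do their convex combinations. Since also $D_k\le\Delta(x_0,u)$, we have $r_k\le R$. Define

$$F_k=\max\{\lambda_k,d(z_k)\}^s-d(u)^s\ge0,\qquad 0\le k\le n.$$

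We claim that, for $1\le k\le n$,

$$\lambda_k^s-d(u)^s\le\tfrac34F_{k-1}+2^{4-N_k}d(u)^s+K_1(Lr_k)^sN_k^{-\kappa}.\tag{8}$$

Put $B=d(z_{k-1})$, so that $B\ge\lambda_k\ge d(u)$. If $B=d(u)$, there is nothing to prove. Otherwise apply Lemma 3.4 to Step 1 of iteration $k$.

- In case (a), $e<B/2$, and hence $B<2d(u)$. By (4), $B^s-d(u)^s\le2^{2-N_k}B^s\le2^{4-N_k}d(u)^s$.
- In case (b), $\lambda_k\le\frac34B+\frac14d(u)$. Convexity gives $\lambda_k^s-d(u)^s\le\frac34(B^s-d(u)^s)\le\frac34F_{k-1}$.
- In case (c), Lemma 2.3(ii) gives $B^s-d(u)^s\le c_s(8L/N_k)^s(2N_k)^{1-s/p}(p\tau)^{-s/p}r_k^s$.

This proves (8). Next, Lemma 3.5(i), (iii) and Lemma 2.3(ii) show that

$$d(z_k)^s\le\lambda_k^s+c_s(2Lr_k)^sN_k^{-\kappa}.$$

We also have $N_k\ge\beta^k$ and $2^{4-N}\le K_2N^{-\nu}$ for all $N\ge1$. Combining these estimates with (8), we obtain

$$F_k\le\tfrac34F_{k-1}+K_3\big(d(u)^s\beta^{-\nu k}+(Lr_k)^s\beta^{-\kappa k}\big).\tag{9}$$

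The initial value satisfies $F_0\le(d(u)+LR)^s\le2d(u)^s+2(Lr_0)^s$.

Since $\kappa\le2<\nu$, we have $\beta^\kappa\le\beta^\nu=5/4$. Hence, for $\mu\in\{\kappa,\nu\}$ and $0\le k\le n$,

$$(3/4)^{n-k}\beta^{-\mu k}\le(15/16)^{n-k}\beta^{-\mu n}.$$

Iterating (9) now gives

$$F_n\le K_4\Big(d(u)^s\beta^{-\nu n}+L^s\beta^{-\kappa n}\sum_{k=0}^n(15/16)^{n-k}r_k^s\Big).\tag{10}$$

The sum is at most $16R^s$, and $T_n\le\sum_{k=1}^n(5N_k+1)\le K_5\beta^n$. This proves (i) and the first assertion of (ii).

Finally, take $u=\Pi_S(x_0)$. Then (10) holds for all $n$. By Theorem 3.7 and its proof, $z_k\to u$ and $\{D_k\}$ converges, so $r_k\to0$. The sum in (10) therefore tends to zero. As $\nu>\kappa$, we conclude that $\beta^{\kappa n}F_n\to0$, and hence $T_n^\kappa F_n\to0$. $\square$

The method also recovers the gap between $A(C)$ and $Q$, even when that gap is not attained.

**Corollary 3.9.** *In Theorem 3.7, assume that $E_2$ is uniformly convex. Then $b_n:=(I-P_Q)Ay_n$ converges strongly to the element $b$ of least norm in $G:=\overline{A(C)-Q}$. If $E_2$ is also uniformly smooth and $\gamma>0$, then $J_2b_n/\|b_n\|$ converges strongly to a functional $\xi$ of norm one such that*

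$$\langle\xi,Ax-q\rangle\ge\gamma\qquad\text{for all }x\in C,\ q\in Q.$$

*Proof.* The set $G$ is closed and convex, contains every $b_n$, and $\|b\|=\gamma$. We have $\|b_n\|\to\gamma$ and $\|(b_n+b)/2\|\ge\gamma$, so uniform convexity gives $b_n\to b$. In a uniformly smooth space $J_2$ is norm continuous, so the functionals converge to $\xi=J_2b/\gamma$. The last inequality is the optimality condition $\langle J_2b,v-b\rangle\ge0$ for $v\in G$. $\square$

*Remark 3.10.* (i) If $\Omega\ne\emptyset$, the limit in Theorem 3.7 is the limit $\Pi_\Omega(x_0)$ of Theorem 1.1. It is obtained without uniform smoothness or a power-type modulus of convexity.

(ii) Under the assumptions of Theorem 3.8(ii), $d(z_n)=o(T_n^{-\kappa/s})$ when $\gamma=0$, and $d(z_n)-\gamma=o(T_n^{-\kappa})$ when $\gamma>0$. In Hilbert spaces these rates are $o(1/T_n)$ and $o(1/T_n^2)$. The algorithm is not told which case occurs.

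(iii) These rates concern the residual. No rate is claimed for $\|x_n-\Pi_S(x_0)\|$.

## 4. Application

*Example 4.1.* Consider a Fredholm equation of the first kind,

$$(Ax)(t):=\int_0^1k(t,t')x(t')\,dt'=\psi(t),\qquad t\in[0,1],$$

with continuous $k$ and $\psi$. Such equations are treated in [19, Sect. 4] under the assumption that a solution exists. We allow arbitrary $\psi$.

Take $E_1=L^p[0,1]$ with $p\ge2$, $C=\{x:0\le x\le1\text{ a.e.}\}$, $Q=\{\psi\}$ and $x_0=0$. Let $E_2$ be $L^r[0,1]$ with $1\le r<\infty$, or the space of continuous functions with the maximum norm. Since $C$ is weakly compact, $S\ne\emptyset$. By Theorem 3.7, $z_n$ converges in $L^p$ to the best fit in $C$ that has least $L^p$ norm.

Theorem 3.8 applies with $s=\min\{r,2\}$ for $L^r$, and with $s=1$ for the maximum norm. In the latter case, a subgradient at $w$ is $\operatorname{sign}((Aw-\psi)(t_0))\,k(t_0,\cdot)$, where $t_0$ maximizes $|Aw-\psi|$. With the loop lengths of that theorem,

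$$\|Az_n-\psi\|_\infty=\gamma+o(T_n^{-1/p}).$$

*Example 4.2.* Let $C_1,\dots,C_l\subset E_1$ and $Q_1,\dots,Q_m\subset E_2$ be nonempty closed convex sets. Following [9], consider the proximity function

$$\Phi(x)=\sum_{i=1}^l\operatorname{dist}(x,C_i)^2+\sum_{j=1}^m\operatorname{dist}(Ax,Q_j)^2.$$

Equip $E_1^l\times E_2^m$ with the $\ell_2$-sum norm. Apply Algorithm 3.2 with constraint set $E_1$, operator $x\mapsto(x,\dots,x,Ax,\dots,Ax)$ and target set $\prod C_i\times\prod Q_j$. The residual is then $\Phi^{1/2}$.

An evaluation treats each set separately, and every subproblem involves only two half-spaces. By Theorem 3.7, the iterates converge strongly to the Bregman projection of $x_0$ onto $\operatorname{argmin}\Phi$ whenever this set is nonempty. For a consistent problem, $\operatorname{argmin}\Phi$ is the solution set of the multiple-sets problem studied in [22].

## 5. Examples and lower bounds

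We first show that the scheme (1) does have to be changed.

*Example 5.1.* Let $E_1=C=\mathbb R$, let $E_2$ be the Euclidean plane, and take $p=2$, $Ax=(x,0)$ and $Q=\{(0,1)\}$. Then $\gamma=1$ and $S=\{0\}$. With $\alpha_n=0$ and $\rho_n=2$, the scheme (1) gives $y_n=-1/x_n$. Starting from $x_0=x_1=1/2$, it produces $x_2=-3/4$. Then $C_2=[7/24,\infty)$ and $W(x_0,x_2)=(-\infty,-3/4]$ are disjoint, so $x_3$ is undefined.

In the next two results, a *$T$-evaluation method* is a deterministic procedure that knows the spaces, $A$ and $C$, learns about $Q$ only through at most $T$ evaluations, and outputs a point $\hat x$. An evaluation may return any subgradient. The first proof adapts the resisting oracle and local smoothing technique of Guzmán and Nemirovski [11].

**Proposition 5.2.** *Let $1\le s\le2\le p$, $\gamma\ge0$ and $R>0$. Take $E_1=C=\ell_p$, $E_2=\ell_p\oplus_s\mathbb R$ and $Ax=(x,0)$. For every $T$-evaluation method there are a nonempty closed convex set $Q$ and valid answers to the evaluations such that $\min d=\gamma$, $\|\Pi_S(0)\|=R$, and*

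$$d(\hat x)^s-\gamma^s\ge\frac{R^s}{128\,(T+1)^{\kappa}},\qquad\kappa=s-1+\frac sp.$$

Here $\|A\|=1$, and $E_1$ is $p$-uniformly convex and smooth. The space $E_2$ is $s$-uniformly smooth: for $s>1$, both summands satisfy the inequality in Lemma 2.1(iii), and the two inequalities add. Thus Theorem 3.8 applies to these problems.

*Proof.* Put $m=T+1$. We may assume that the method makes exactly $T$ queries $w_1,\dots,w_T$. Write $w_m=\hat x$. Set $\mu=(8m)^{1-s}$ and $b_i=\rho(2-i/m)$ for $1\le i\le m$, with $\rho>0$ chosen so that $\sum b_i^p=R^p$. Then $R\le2\rho m^{1/p}$.

Once $w_i$ is known, choose a coordinate $k_i\notin\{k_1,\dots,k_{i-1}\}$ such that $|w_j(k_i)|\le\rho/(4m)$ for all $j\le i$. This is possible because the coordinates of an element of $\ell_p$ tend to zero. Define

$$\varphi_i(x)=\max\{0,\ b_1-x(k_1),\dots,b_i-x(k_i)\},$$
$$Q_i=\{(x,t):t\ge(\gamma^s+\mu\varphi_i(x)^s)^{1/s}\}.$$

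The function $\varphi_i$ is convex and $1$-Lipschitz, and $Q_i$ is closed and convex. The corresponding residual $d_i$ satisfies

$$d_i(x)^s=\gamma^s+\min_z\{\|x-z\|^s+\mu\varphi_i(z)^s\}.\tag{11}$$

Answer the $i$th query using $d_i$. At the end, take $Q=Q_m$, so that $d=d_m\ge d_i$. We check that all answers are valid for $d$.

Fix $i\le m$ and put $H=\varphi_i(w_i)$. Then $H\ge b_i-\rho/(4m)\ge3\rho/4$. We claim that the minimum in (11) at $x=w_i$ is attained at a point $z$ with

$$r:=\|z-w_i\|\le\frac H{8m}.\tag{12}$$

For $s=1$ we have $\mu=1$, and $z=w_i$ is a minimizer. For $s>1$, take any minimizer $z$. Comparison with $w_i$ gives $\varphi_i(z)\le H$. If $r>0$, moving $z$ a small distance $t$ toward $w_i$ shows that

$$(r-t)^s+\mu(\varphi_i(z)+t)^s\ge r^s+\mu\varphi_i(z)^s.$$

Differentiating at $t=0$ gives $r^{s-1}\le\mu H^{s-1}$, which is (12).

For $j>i$, the choice of $k_j$ and the bound $b_i\le2\rho$ give

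$$b_j-w_i(k_j)\le b_i-\frac{3\rho}{4m}\le\Big(1-\frac1{4m}\Big)\Big(b_i-\frac\rho{4m}\Big)\le\Big(1-\frac1{4m}\Big)H.$$

By (12), it follows that $b_j-z(k_j)\le H-H/(8m)\le\varphi_i(z)$. Hence $\varphi_m(z)=\varphi_i(z)$, and so $d(w_i)=d_i(w_i)$. Since $d\ge d_i$, every subgradient of $d_i$ at $w_i$ is a subgradient of $d$ there. The answers are therefore valid.

By (11), $\min d=\gamma$ and $S=\{x:x(k_i)\ge b_i\text{ for all }i\}$, so $\|\Pi_S(0)\|=R$. Finally, (12) with $i=m$ gives $\varphi_m(z)\ge7H/8\ge\rho/2$. Hence

$$d(\hat x)^s-\gamma^s\ge\mu(\rho/2)^s\ge8^{1-s}4^{-s}R^sm^{-\kappa}\ge\frac{R^s}{128\,m^\kappa}.\qquad\square$$

The second term of (7) vanishes for $u\in\Omega$, and its order $\nu$ can be prescribed. For inconsistent problems it cannot in general be omitted, whatever deterministic method is used.

**Proposition 5.3.** *Let $E_1=C=\mathbb R$, $E_2=(\mathbb R^2,\|\cdot\|_1)$ and $Ax=(x,0)$. For every $T$-evaluation method there are a nonempty closed convex set $Q$ and valid answers such that $\gamma\in[1/2,1)$, $S=\{x^*\}$ with $x^*>0$, and $d(\hat x)-\gamma\ge x^*$.*

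*Proof.* If $\varphi\ge0$ is convex and $1$-Lipschitz and $Q$ is its epigraph, then $d=\varphi$. Start with $\varphi(x)=\max\{1-x,x\}$.

Whenever the method presents a point $t>0$ with $\varphi(t)\le1$, either as a query or as its output, replace $\varphi$ by

$$\max\{\varphi(x),\ 1+c(x-t/2)\},\qquad 0<c\le1.$$

Each query is answered using the current $\varphi$, after any such replacement. By induction, $\varphi>1$ at all positive points presented earlier. We can therefore take $c$ so small that the values at those points do not change. The values on $(-\infty,0]$ do not change either. Since $\varphi$ only increases, earlier subgradients remain valid.

At the end, $\varphi(\hat x)\ge1$. The final $\varphi$ is the maximum of $1-x$ and finitely many strictly increasing affine functions. Each of the latter is less than $1$ at $0$, and one of them is $x$. Thus $\varphi$ has a unique minimizer $x^*\in(0,1/2]$, and $\gamma=1-x^*$. $\square$

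With $x_0=0$, $p=2$ and $s=1$, the bound (7) without its second term would give $d(\hat x)-\gamma\le Kx^*T^{-1/2}$. Proposition 5.3 rules this out for large $T$.

## 6. Conclusion and final remarks

An inertial hybrid projection method can converge strongly without consistency and without the operator norm. If $E_1$ is uniformly convex and smooth, Algorithm 3.2 finds the least-residual point nearest to $x_0$ in Bregman distance whenever such a point exists. If $E_1$ is also $p$-uniformly convex and $E_2$ is $s$-uniformly smooth, the loop lengths of Theorem 3.8 give the exponent $s-1+s/p$. Over this class of spaces, no deterministic method using the same evaluations has a better worst-case exponent, even if it is given $\gamma$, $\|A\|$ and the distance to $S$.

The analysis assumes exact evaluations and projections, and it counts evaluations only. We have not optimized the constants or tested the method numerically. Inexact projections, and faster rates under growth conditions such as those in [13], remain to be studied in this setting.
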